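# A Short Proof of the Regret Bound for Dependency Structure Search Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models make Bayesian Optimization tractable in high dimensions, but the additive structure is rarely known in advance. The DSS-GP-UCB algorithm of Rajpal, Tran, Zhang and Low learns this structure from noisy Hessians. Their main theorem bounds its regret by the mutual information of a kernel with only $\mathcal O(\log D)$ arguments. We give a short, self-contained proof. A negative binomial moment recovers the dependency graph, one weighted count controls both the number and the size of its cliques, and one determinant inequality bounds the posterior variances. The algorithm is unchanged and the bound improves slightly. We also correct the explicit failure probability in the original analysis.

## 1 Introduction

Bayesian Optimization (BO) maximizes an unknown function from noisy evaluations. For common kernels, its guarantees deteriorate exponentially with the dimension $D$. One remedy is to model the objective as a sum of low-dimensional functions. However, the optimizer must then find out which coordinates interact.

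Rajpal et al. (2023) do so with DSS-GP-UCB, which thresholds a sum of noisy Hessians and runs GP-UCB on the cliques of the resulting graph. For an Erdős–Rényi dependency graph with edge probability $p_g$, their main result (their Theorem 2) is that, with high probability,

$$
R_T=\widetilde{\mathcal O}\Big(\sqrt{T\beta_T\,D^{L+5}\,\gamma_T^k(4L+c_\gamma)}\Big),\qquad L\triangleq\log_{1/p_g}D. \tag{1}
$$

Their proof passes through a graph recovery theorem and six lemmas, and then invokes the GP-UCB theorem of Srinivas et al. (2010). Most of these steps can be merged or dropped. Our contributions are as follows:

- We prove (1), with $L+2$ in place of $L+5$ and $2L$ in place of $4L$. The whole proof, including graph recovery and the GP-UCB analysis, is in Appendices B and C.
- We examine the explicit confidence level printed in the original appendix. It holds for fixed $p_g$ and large $D$, but is false in general. The proof of (1) does not depend on this discussion.

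## 2 Background

**Bayesian Optimization:** We maximize $v$ over $\Theta=[0,r]^D$, where $D\ge2$. A query at $\theta$ incurs regret $v(\theta^*)-v(\theta)$, where $\theta^*$ is a maximizer. Evaluations carry independent $\mathcal N(0,\sigma^2)$ noise. Under the prior $\mathrm{GP}(0,K)$, after observing $\mathbf y_t$ at $\theta_1,\dots,\theta_t$, the value $v(\theta)$ is Gaussian with mean and variance

$$
\mu_t(\theta)=\mathbf k_t(\theta)^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf y_t,\qquad
s_t^2(\theta)=K(\theta,\theta)-\mathbf k_t(\theta)^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(\theta).
$$

Here $\mathbf K_t$ is the Gram matrix of the queries and $\mathbf k_t(\theta)=[K(\theta_i,\theta)]_{i\le t}$. GP-UCB picks $\theta_t$ to maximize $U_t\triangleq\mu_{t-1}+\sqrt{\beta_t}\,s_{t-1}$, with a fixed rule for ties.

**Mutual information:** Let $k$ be a kernel defined for any number of arguments. We write $\gamma_T^k(d)$ for an upper bound, nondecreasing in $d$, on $\frac12\ln\det(\mathbf I+\sigma^{-2}\mathbf A)$ over all Gram matrices $\mathbf A$ of the $d$-argument kernel at $T$ points. By continuity, the points may repeat. Non-integer $d$ is rounded down.

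**Gaussian estimates:** For $Z\sim\mathcal N(0,1)$ and $x\ge0$, we use $P(|Z|>x)\le e^{-x^2/2}$ and $P(|Z|\le x)\le x$.

## 3 Related work

**Additive models for BO:** Kandasamy et al. (2015) studied additive GP-UCB with disjoint groups. Rolland et al. (2018) allowed overlapping groups, given by the maximal cliques of a graph. Outside BO, Tyagi et al. (2016) recovered pairwise interactions from Hessian estimates. Our closest predecessor is Rajpal et al. (2023), whose proof of (1) is the only one we know. The model, the algorithm, the Hessian variance calculation and the overall plan are theirs.

**Regret and mutual information:** Our grid argument and the conversion of posterior variances into a determinant follow Srinivas et al. (2010). Krause & Ong (2011) bounded the mutual information of an additive combination of two kernels by the sum of the two informations plus $2\log T$. The determinant inequality we use is classical, and the factorization behind it also appears in Vakili et al. (2021).

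**Probabilistic tools:** First-moment estimates for cliques go back to Matula (1976) and Bollobás & Erdős (1976). We weight the count so that one estimate serves two purposes. Computing negative moments from a generating function follows Chao & Strawderman (1972).

## 4 Design

### 4.1 Additive decomposition

Let $k\le1$ be a four times differentiable base kernel, and let $k^C$ denote $k$ applied to the coordinates in $C\subseteq\{1,\dots,D\}$. For any kernel $\kappa$, write

$$
\kappa_{ij}\triangleq\frac{\partial^4\kappa}{\partial\theta^i\,\partial\theta^j\,\partial\theta'^i\,\partial\theta'^j}.
$$

The mixed derivative $\partial_i\partial_j$ of a $\mathrm{GP}(0,\kappa)$ is a $\mathrm{GP}(0,\kappa_{ij})$ (Rasmussen & Williams, 2006, Section 9.4). We collect the hypotheses of Rajpal et al. in one place.

**Assumption 1.**

1. *The graph is $\mathcal G\sim G(D,p_g)$ with $0<p_g<1$. Given $\mathcal G$, we have $v\sim\mathrm{GP}(0,K)$, where $K=\sum_Ck^C$ is summed over the $M$ maximal cliques of $\mathcal G$.*
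2. *A Hessian query returns the Hessian of $v$ with independent $\mathcal N(0,\sigma_n^2)$ noise in each entry.*
3. *There are $\sigma_h,p_h>0$ such that, for all $C$ and distinct $i,j\in C$, we have $k^C_{ij}\ge0$ everywhere and $P_{\theta\sim\mathcal U(\Theta)}[k^C_{ij}(\theta,\theta)\ge\sigma_h^2]\ge p_h$.*
4. *There are $a,b>0$ such that $P[\sup_\Theta|\partial_iv|>x]\le ae^{-(x/b)^2}$ for all $i$ and $x>0$.*

### 4.2 Dependency Structure Search Bayesian Optimization

We keep the original parameter rules. Given $\delta_1,\delta_2,\delta_u\in(0,1)$, put $\ell=\ln(2D^2/\delta_1)$ and choose an integer $T_0$ and a cutoff $c_h$ with

$$
T_0>\frac{16D^2\ell\,\sigma_n^2}{p_h\delta_1^2\sigma_h^2}+\frac{D^2}{2\delta_2},\qquad c_h=T_0\sigma_n\sqrt{2\ell}. \tag{2}
$$

Also put

$$
\Lambda=b\sqrt{\ln(4Da/\delta_u)},\qquad \tau_t=t^2Dr\Lambda,\qquad \beta_t=2\ln\frac{2\pi^2t^2\tau_t^D}{3\delta_u^2}. \tag{3}
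$$

The number $\tau_t$ is a grid resolution. As is implicit in Srinivas et al. (2010), we take $\tau_1\ge1$, which can always be arranged by enlarging $b$.

DSS-GP-UCB has two stages.

1. Draw $x_1,\dots,x_{T_0}$ independently and uniformly from $\Theta$, and query the Hessian $T_0$ times at each. Let $S$ be the sum of the $T_0^2$ answers. Form $\widetilde{\mathcal G}$ by joining $i\ne j$ when $|S_{ij}|>c_h$.
2. Run GP-UCB with the kernel $\sum_Ck^C$, summed over the maximal cliques of $\widetilde{\mathcal G}$.

Let $R_T$ be the total regret of all the Hessian queries and of $T$ rounds of the second stage. We first show that the graph is recovered.

**Theorem 1.** *Under Assumption 1, $P(\widetilde{\mathcal G}\ne\mathcal G)\le D\delta_1+\delta_2/p_h$.*

If $N\ge1$ of the sample points are informative about an edge, the chance of missing it is at most a multiple of $N^{-1/2}$. We average this bound directly, so no concentration estimate for $N$ is needed.

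**Theorem 2.** *Under Assumption 1, for any $\delta_g\in(0,1)$, with probability at least $1-P(\widetilde{\mathcal G}\ne\mathcal G)-\delta_g-\delta_u$ we have for all $T\ge1$*

$$
R_T=\mathcal O\Big(\sqrt{T\beta_T\,D^{L+2}\,\gamma_T^k(2L+c_\gamma)}\Big),\qquad c_\gamma=2+\sqrt{2\log_{1/p_g}(2/\delta_g)}.
$$

*The implied constant is independent of $T$. For fixed $k,r,p_g,\sigma,\delta_g$, it is also independent of $D$ whenever $T_0$ is polynomially bounded in $D$.*

For confidence $1-\delta$, take $\delta_1=\delta/(4D)$, $\delta_2=p_h\delta/4$ and $\delta_g=\delta_u=\delta/4$. The least $T_0$ allowed by (2) is then polynomially bounded in $D$, so Theorems 1 and 2 give (1). The proofs, and a version of Theorem 2 with explicit constants, are in the Appendix.

## 5 Validation

### 5.1 Comparison with the original proof

| Task | Rajpal et al. (2023) | This paper |
|---|---|---|
| Graph recovery | Half-normal separation (Lemma 3) and a binomial tail bound | The mean of $1/(N+1)$ |
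| Size and number of cliques | Two arguments, each with a union bound over sizes (Lemmas 4, 5) | One use of Markov's inequality |
| Sum of kernels | Weyl's inequality and regrouping of eigenvalues (Lemmas 6, 7) | A one-line determinant inequality |
| First-stage regret | A separate supremum bound (Lemma 8) | The second-stage event at $t=1$ |
| Second-stage regret | The GP-UCB theorem, cited | Proved directly |

Our argument also covers two points that citing the GP-UCB theorem leaves open. That theorem assumes prior variance at most $1$, whereas $K(\theta,\theta)$ can equal $M$. It also assumes a Gaussian prior, which need not survive conditioning on successful recovery.

### 5.2 Comparison with the original constants

The appendix of Rajpal et al. restates (1) with constants. Our explicit bound (6) has a $T$-dependent term no larger than theirs, and replaces their unspecified first-stage constant by an explicit quantity that depends on $D$.

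They also charge only $\delta_1+\delta_2$ for graph recovery, where our Theorem 1 charges $D\delta_1+\delta_2/p_h$. For fixed $p_g$ and large $D$, we recover their smaller charge (Proposition 1). It cannot hold in general, since their explicit regret statement then has a counterexample (Proposition 2). Appendix D proves these claims.

## 6 Conclusion

The regret bound for DSS-GP-UCB follows from three short estimates and the usual optimism argument. The proof keeps the original model and algorithm, lowers the power of $D$, and halves the leading term of the dimension at which the mutual information is evaluated.

## A Table of Notations

| Notation | Description |
|---|---|
| $q$, $L$ | $q=1/p_g$ and $L=\log_qD$ |
| $K$, $M$ | The true additive kernel and its number of summands |
| $\bar M$ | $2D^{1+L/2}/\delta_g$, the bound on the number of cliques |
| $\bar d$ | $L+1+\sqrt{2\log_q\bar M}$, the bound on their size |
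| $\Delta$ | $\min\{\tau_1,\ 2\sqrt{\beta_1\bar M}+2\}$, the bound on the regret of one query |
| $C_2$ | $8/\ln(1+\sigma^{-2})$ |

## B Proof of Theorem 1

Fix $\mathcal G$ and $i\ne j$. Given the sample points, $S_{ij}$ is a centered Gaussian with variance

$$
T_0^2\Big(\sigma_n^2+\sum_{t,t'\le T_0}K_{ij}(x_t,x_{t'})\Big).
$$

If $ij$ is not an edge, no clique contains both coordinates, so $K_{ij}=0$. The test then errs with probability at most $e^{-\ell}=\delta_1/(2D^2)$.

If $ij$ is an edge, let $N$ count the $t$ with $K_{ij}(x_t,x_t)\ge\sigma_h^2$. By Assumption 1(3), the variance is at least $T_0^2\sigma_h^2N$, and $N\sim\mathrm{Bin}(T_0,p)$ for some $p\ge p_h$. Hence

$$
\mathbb E\frac1{N+1}=\int_0^1(1-p+pz)^{T_0}\,dz\le\frac1{T_0p_h}. \tag{4}
$$

When $N\ge1$, we use $P(|Z|\le x)\le x$ and $1/N\le2/(N+1)$. Jensen's inequality, (4) and (2) then give

$$
P(|S_{ij}|\le c_h)\le P(N=0)+\frac{\sigma_n\sqrt{2\ell}}{\sigma_h}\,\mathbb E\sqrt{\frac2{N+1}}\le e^{-T_0p_h}+\frac{\delta_1}{2D}. \tag{5}
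$$

Finally, $e^{-T_0p_h}\le1/(2T_0p_h)\le\delta_2/(p_hD^2)$. Summing over the fewer than $D^2$ ordered pairs proves the theorem. ∎

## C Proof of Theorem 2

We need two lemmas. The first bounds the number and the size of the cliques together.

**Lemma 1.** *With probability at least $1-\delta_g$, we have $M\le\bar M\triangleq2D^{1+L/2}/\delta_g$, and every clique has size at most $\bar d\triangleq L+1+\sqrt{2\log_q\bar M}$.*

*Proof.* Let $W=\sum_Cq^{(|C|-1-L)^2/2}$, summed over all nonempty cliques. The expected number of cliques of size $j+1$ is

$$
\binom D{j+1}q^{-j(j+1)/2}\le\frac{D\,q^{jL-j^2/2}}{(j+1)!}.
$$

The weight completes the square, as $jL-j^2/2+(j-L)^2/2=L^2/2$. Thus

$$
\mathbb EW\le Dq^{L^2/2}\sum_{j\ge0}\frac1{(j+1)!}\le2D^{1+L/2}.
$$

By Markov's inequality, $W\le\bar M$ with probability at least $1-\delta_g$. Every term of $W$ is at least $1$, which bounds the number of cliques. Every term is at most $\bar M$, which bounds their size. ∎

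**Lemma 2.** *If every clique has size at most $d$, then for any queries the posterior variances under $K$ satisfy*

$$
4\sum_{t\le T}s_{t-1}^2(\theta_t)\le C_2M^2\gamma_T^k(d).
$$

*Proof.* For positive semidefinite $\mathbf A,\mathbf B$, we have $(\mathbf I+\mathbf A)^{-1}\preceq\mathbf I$, and so

$$
\det(\mathbf I+\mathbf A+\mathbf B)=\det(\mathbf I+\mathbf A)\det\big(\mathbf I+\mathbf B^{1/2}(\mathbf I+\mathbf A)^{-1}\mathbf B^{1/2}\big)\le\det(\mathbf I+\mathbf A)\det(\mathbf I+\mathbf B).
$$

Applying this to the $M$ summands of $\sigma^{-2}\mathbf K_T$ gives $\ln\det(\mathbf I+\sigma^{-2}\mathbf K_T)\le2M\gamma_T^k(d)$.

Put $z_t=s_{t-1}^2(\theta_t)\in[0,M]$. The numbers $1+\sigma^{-2}z_t$ are the successive Schur complements of $\mathbf I+\sigma^{-2}\mathbf K_T$, so their product is its determinant. By concavity of the logarithm and $M\ge1$,

$$
\ln(1+\sigma^{-2})\sum_{t\le T}\frac{z_t}M\le\sum_{t\le T}\ln(1+\sigma^{-2}z_t)\le2M\gamma_T^k(d).\qquad∎
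$$

We now state and prove Theorem 2 with its constants.

**Theorem 2 (explicit form).** *With probability at least $1-P(\widetilde{\mathcal G}\ne\mathcal G)-\delta_g-\delta_u$,*

$$
R_T\le T_0^2\Delta+\sqrt{C_2T\beta_T\,\bar M^2\,\gamma_T^k(\bar d)}+2\qquad\text{for all }T\ge1. \tag{6}
$$

*Proof.* Consider the run whose second stage is given the true kernel $K$, with the same evaluation noise. It coincides with the actual run when $\widetilde{\mathcal G}=\mathcal G$. It therefore suffices to prove (6) for this run with probability at least $1-\delta_g-\delta_u$, without conditioning on recovery.

Cut each axis into $\lfloor\tau_t\rfloor\ge\tau_t/2$ equal intervals. Let $\Theta_t$ be the set of cell centers, and $[\theta]_t$ a center nearest to $\theta$. Consider the event that, for all $i$ and $t$,

$$
\sup_\Theta|\partial_iv|\le\Lambda\qquad\text{and}\qquad|v-\mu_{t-1}|\le\sqrt{\beta_t}\,s_{t-1}\ \text{ on }\Theta_t\cup\{\theta_t\}. \tag{7}
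$$

Given $\mathcal G$ and the first $t-1$ evaluations, $\theta_t$ is determined and $v(\theta)\sim\mathcal N(\mu_{t-1}(\theta),s_{t-1}^2(\theta))$. By Assumption 1(4) and (3), the event (7) fails with probability at most

$$
\frac{\delta_u}4+\sum_{t\ge1}2\tau_t^De^{-\beta_t/2}=\frac{\delta_u}4+\frac{\delta_u^2}2\le\delta_u.
$$

Assume (7) and the conclusion of Lemma 1. Then $|v(\theta)-v([\theta]_t)|\le D\Lambda r/\tau_t=t^{-2}$ for all $\theta$.

*First stage.* At $t=1$, this and (7) give $|v|\le\sqrt{\beta_1\bar M}+1$ on $\Theta$. The gradient bound also gives $\max v-\min v\le\tau_1$. So each of the $T_0^2$ Hessian queries costs at most $\Delta$.

*Second stage.* Since $\theta_t$ maximizes $U_t$,

$$
v(\theta^*)-t^{-2}\le v([\theta^*]_t)\le U_t([\theta^*]_t)\le U_t(\theta_t)\le v(\theta_t)+2\sqrt{\beta_t}\,s_{t-1}(\theta_t).
$$

Sum over $t\le T$, using $\beta_t\le\beta_T$ and $\sum t^{-2}\le2$. Cauchy–Schwarz and Lemma 2 give (6).

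*Asymptotic form.* We have $\bar M^2=4D^{L+2}/\delta_g^2$. Also $\bar d\le2L+c_\gamma$, because $2\log_q\bar M\le(L+1)^2+2\log_q(2/\delta_g)$. This handles the middle term of (6).

Since $\beta_1\ge1$, the other two terms total at most $6T_0^2\sqrt{\beta_T\bar M}$. The two-argument kernel is nonzero and $c_\gamma\ge2$, so $\gamma_T^k(2L+c_\gamma)$ is at least a positive constant. These terms are therefore $\mathcal O(T_0^2/\sqrt{\bar M})$ times the claimed rate. This factor does not depend on $T$. It is bounded in $D$ for polynomial $T_0$, because $\sqrt{\bar M}\ge D^{L/4}$ outgrows every polynomial. ∎

## D On the Constants in the Original Statement

Nothing in this appendix is used above. The explicit statement of Rajpal et al. is that, with probability at least $1-\sum_{i=1}^6\delta_i$, for all $T$,

$$
R_T\le2T_0^2c_b\sqrt{D\ln\delta_5^{-1}}+\sqrt{C_2T\beta_T\,\delta_4^{-2}D^{L+5}\,\gamma_T^k(2L+2w)}+2. \tag{8}
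$$

Here $\delta_6=\delta_u$, $w=\sqrt{\log_q(D/\delta_3)+1}$, and $c_b$ is unspecified.

Take $\delta_g=\max(\delta_3,\delta_4)$. Since $D\ge2$ and $w\ge1$,

$$
\bar M^2\le\delta_4^{-2}D^{L+5},\qquad 2\log_q\bar M\le L^2+2L+2w^2-2\le(L+2w-1)^2.
$$

Thus $\bar d\le2L+2w$, and (6) implies inequality (8) with $c_b=\Delta/\big(2\sqrt{D\ln\delta_5^{-1}}\big)$.

This $c_b$ is independent of $T$ but depends on $D$. A bound on the cost of each query must allow this. On an edgeless graph with the RBF kernel, $v$ is a sum of $D$ i.i.d. univariate functions, and a uniform query has regret of order $D$.

It remains to compare the probabilities.

**Proposition 1.** *Fix $p_g,p_h,\delta_1,\delta_2$. For all sufficiently large $D$, we have $P(\widetilde{\mathcal G}\ne\mathcal G)\le\delta_1$. Hence (8), with the above $c_b$, holds with its stated probability.*

*Proof.* For a pair $i,j$, let $X$ count the triangles whose three vertices are all joined to both $i$ and $j$. Then $\mathbb EX=p_g^9\binom{D-2}3$.

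McDiarmid's (1989) inequality states that if $X$ is a function of $n$ independent variables, and changing any one changes $X$ by at most $c$, then $P(X\le\mathbb EX-x)\le e^{-2x^2/(nc^2)}$. Assign to each of the other $D-2$ vertices its edges to $i$, to $j$ and to earlier vertices. Then $c=\frac3{D-2}\binom{D-2}3$ is admissible, so

$$
P(X\le\mathbb EX/2)\le e^{-p_g^{18}(D-2)/18}.
$$

With probability $1-o(1)$, every pair thus has $X=\Omega(D^3)$. Also with probability $1-o(1)$, every clique has size $\mathcal O(\ln D)$, by Lemma 1 with $\delta_g=1/D$. For an edge $ij$, each counted triangle lies in a maximal clique through $ij$, and each such clique contains $\mathcal O(\ln^3D)$ triangles. So for large $D$, every edge lies in at least $D^2$ maximal cliques.

Fix such a graph, an edge $ij$, and $D^2$ maximal cliques through it. For each of them, let $N_C$ count the $t$ with $k_{ij}^C(x_t,x_t)\ge\sigma_h^2$. The conditional variance of $S_{ij}$ is at least $T_0^2\sigma_h^2\sum_CN_C$. Except with probability $D^2e^{-T_0p_h}$, all $N_C\ge1$, and then convexity gives

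$$
\frac1{\sum_CN_C}\le\frac1{D^4}\sum_C\frac2{N_C+1}.
$$

By (4), the right side has mean at most $2/(D^2T_0p_h)$. The bound (5) therefore becomes $D^2e^{-T_0p_h}+\delta_1/(2D^2)$. Since $T_0>D^2/2$, the total failure probability is at most $\delta_1/2+o(1)$. ∎

The original proof applies its Lemma 3 at level $\delta_1/D^2$. That needs a variance ratio of order $D^4$, whereas (2) guarantees only order $D^2$, up to logarithms. The next result shows that this gap cannot be closed for all $D$ and $p_g$.

**Proposition 2.** *Let $\delta_1=\dots=\delta_6=0.01$, and let $T_0$ be the least integer allowed by (2). There is an instance of Assumption 1 in which $\gamma_T^k(d)=\mathcal O(\ln T)$ for each $d$, yet with probability at least $0.11$ we have $R_T\ge3T/8$ for all $T$. Hence no value of $c_b$ makes (8) hold with its stated probability $0.94$.*

*Proof.* Take $r=\sigma=\sigma_n=\sigma_h=1$ and $p_h=1/4$. Divide $[0,1]$ into $m\ge D^2$ equal intervals $I_1,\dots,I_m$, and choose smooth functions as follows:

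- $\phi$ is nonincreasing, vanishes outside $I_1$, and has $\phi(0)=1$.
- $\chi$ is supported in $I_2$ and has range $[-1,1]$.
- For $l\ge3$, $\psi_l$ is supported in $I_l$, takes values in $[0,1]$, and equals $1$ on half of $I_l$. Put $\Psi_l(x)=\int_0^x\psi_l\le1/m$.

With independent standard Gaussian coefficients, let the $d$-argument kernel be the covariance of

$$
f_d(\theta)=\underbrace{\frac{g_0}m\chi(\theta^1)+\sum_{i<j\le d}\sum_{l\ge3}g_{ijl}\Psi_l(\theta^i)\,\theta^j}_{u_d(\theta)}+\mathbf 1\{d=D\}\,\frac g2\prod_{i\le d}\phi(\theta^i).
$$

For $d>D$, use $\max(m,d^2)$ intervals instead.

The variance is at most $m^{-2}+1/2+1/4\le1$. In every mixed derivative, each Gaussian is multiplied by a nonnegative function. Some $\psi_l$ equals $1$ on at least a quarter of $[0,1]$, so Assumption 1(3) holds. The kernels are smooth and of finite rank, which gives Assumption 1(4) and $\gamma_T^k(d)=\mathcal O(\ln T)$.

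Call the sample *separated* if its points avoid $Q=I_1^D$ and occupy distinct intervals in each coordinate. Suppose $\mathcal G$ is complete, so that $v=f_D$, and condition on a separated sample. The pairs $(S_{ij},S_{ji})$, $i<j$, are then independent.

The common signal of such a pair has variance at most $T_0^3$. Since $T_0=\mathcal O(D^2\ell)$, its absolute value is at most $c_h/2$ with probability $\Omega(1/D)$, uniformly in $m$. Independently, each of the two noise terms has absolute value at most $c_h/2$ with probability at least $1/2$. So the $\binom D2$ edges are missed independently, each with probability $\Omega(1/D)$.

Fix $D$ so large that some edge is missed with conditional probability at least $0.99$. Choose $p_g$ so that $\mathcal G$ is complete with probability at least $0.99$. Then choose $m$ so large that separation and $\sup|u_D|\le1/8$ each have probability at least $0.99$. The latter is possible by Kolmogorov's maximal inequality, because each $\sum_lg_{ijl}\Psi_l$ interpolates monotonically between the partial sums of a random walk of total variance at most $1/m$.

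Since $P(g\ge1)>0.15$, these four events and $g\ge1$ hold together with probability at least $0.11$. In that case the learned kernel involves only the $f_d$ with $d<D$. These vanish on $Q$, so $U_t=0$ on $Q$ for all $t$.

Pick $x^\pm\in I_2$ with $\chi(x^\pm)=\pm1$. Under the learned prior, the values at $(x^+,\dots,x^+)$ and $(x^-,\dots,x^-)$ are nondegenerate and are negatives of each other. Their posterior means cancel, and their posterior variances stay positive because evaluations are noisy. So $U_t>0$ at one of these points, and the second stage never queries $Q$. Therefore $v(\theta_t)=u_D(\theta_t)\le1/8$ for every $t$, while $v(0)=g/2\ge1/2$. ∎
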